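\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator{\conv}{conv}

\title{A short construction of families of\\ $X$-type polytopal digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bfseries Abstract:}
An orientation of the skeleton of a convex polytope is of $X$-type if it is an acyclic unique sink orientation with the Holt-Klee property, but fails the shelling property. Avis, Miyata and Moriyama showed that an $X$-type graph on a $4$-polytope with $n_0$ vertices, whose sink is a simple vertex, extends to one on a $d$-polytope with $n$ vertices whenever $d\ge 4$ and $n\ge n_0+d-4$. Their proof truncates the sink and follows a shelling through the truncation. We give a shorter proof. The failure of the shelling property in an $X$-type graph can be seen at a single vertex, so we stack a new vertex on any facet which avoids that one. The argument needs no assumption on the sink, can start in any dimension $d_0\ge4$, and keeps the given digraph as an induced subdigraph.
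\end{quote}

\begin{quote}
{\bfseries Keywords: polytopal digraphs, shellability, Holt-Klee property, stacking}
\end{quote}

\section{Introduction}

Let $P$ be a convex polytope of dimension $d$, or $d$-polytope; for background on polytopes see \cite{Gr,Zi}. Directing every edge of $P$ gives a \emph{polytopal digraph} $G(P)$, which we always regard as coming with the faces of $P$. Sources, sinks and paths of a face are those of the subdigraph induced on its vertices. A \emph{topological sort} of $G(P)$ is a linear order of the vertices in which every edge points forward. An order of the vertices of $P$ is also an order of the facets of a combinatorial polar $P^*$.

We are concerned with the following conditions on $G(P)$.
\begin{itemize}
\item \emph{Acyclicity}: there is no directed cycle, or equivalently a topological sort exists.
\item \emph{Unique sink orientation (USO)} (Szab\'o and Welzl \cite{SW}): every non-empty face, including $P$, has exactly one source and exactly one sink.
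\item \emph{Holt-Klee property} (Holt and Klee \cite{HK}): $G(P)$ is a USO, and every $k$-face contains $k$ internally disjoint directed paths from its source to its sink.
\item \emph{Shelling property} (Avis and Moriyama \cite{AM}): some topological sort lists the facets of $P^*$ as a shelling.
\end{itemize}

All four hold when the edges are directed by a generic linear function, as they are in the simplex method. For $d=3$ the first three already characterize these \emph{LP digraphs} up to combinatorial equivalence \cite{MK}. In higher dimensions the fourth condition gives more information, and the digraphs which show this have a name.

\begin{defn}[\cite{AMM}]
$G(P)$ is an \emph{$X$-type graph} if it meets the first three conditions above and fails the fourth.
\end{defn}

No $X$-type graph exists for $d\le3$ \cite{AM}. For $d=4$, Develin \cite{De} gave an example with eight vertices and Avis and Moriyama \cite{AM} one with seven. Avis, Miyata and Moriyama found examples with $n$ vertices for all $d\ge4$ and $n\ge d+2$ \cite{AMM09}, and then proved a general extension theorem. In its statement a vertex of a $4$-polytope is \emph{simple} if it has degree four.

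\begin{thm}[{\cite[Theorem 4]{AMM}}]\label{thm:old}
Suppose that a $4$-polytope $P_0$ with $n_0$ vertices carries an $X$-type graph whose sink is simple. If $d\ge4$ and $n\ge n_0+d-4$, then $P_0$ can be extended to a $d$-polytope with $n$ vertices that carries an $X$-type graph.
\end{thm}

The word ``extended'' is used informally in \cite{AMM}, where the new polytope is obtained by cutting off the sink repeatedly and then taking pyramids. We construct different polytopes, which extend $P_0$ in a literal sense.

\begin{defn}
$G(P)$ is an \emph{extension} of $G(P_0)$ if every vertex of $P_0$ is a vertex of $P$, and the subdigraph of $G(P)$ induced on these vertices is $G(P_0)$. Here the ambient space of $P_0$ is viewed as a subspace of that of $P$.
\end{defn}

Our result contains Theorem \ref{thm:old} in the case $d_0=4$.

\begin{thm}\label{thm:main}
Let $G(P_0)$ be an $X$-type graph on a $d_0$-polytope with $n_0$ vertices, where $d_0\ge4$. If $d\ge d_0$ and $n\ge n_0+d-d_0$, then $G(P_0)$ has an $X$-type extension, with the same source and sink, on a $d$-polytope with $n$ vertices.
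\end{thm}

Most of the work in the proof in \cite{AMM} goes into adding a vertex without changing the dimension. It lists the facets of a truncated $4$-polytope, checks four kinds of faces, constructs special line shellings, and uses them to rebuild a shelling near the truncated vertex. Our proof has none of these steps. An $X$-type graph has a \emph{bad} vertex, whose vertex figure and incoming edges alone rule out the shelling property (Section 4). Stacking on a facet that misses this vertex changes neither, so the vertex stays bad. We direct the new edges so that the old source, sink and paths are kept. All new proper faces are pyramids, and a single lemma verifies the first three conditions both for this operation and for the one that raises the dimension (Section 5).

The use of pyramids to raise the dimension is taken from \cite{AMM} and from Fukuda, Moriyama and Okamoto \cite{FMO}; the latter also insert the apex in the middle of the vertex order. Stackings and pyramids are treated together, for another purpose, by Gubeladze \cite{Gu}. The lemmas of Section 4 restate known ideas, which are credited and proved there.

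\section{Preliminaries}

As in \cite{AMM}, shellings are those of \cite[Definition 8.1]{Zi}. Both orders of the facets of a segment are shellings. In dimension at least two, an order $F_1,\dots,F_m$ of the facets of a polytope is a \emph{shelling} if
\begin{itemize}
\item[(i)] $F_1$ has a shelling, and
\item[(ii)] for each $j>1$, the set $F_j\cap\bigcup_{i<j}F_i$ is the union of a non-empty initial segment of a shelling of $F_j$.
\end{itemize}
An order of the vertices of $P$ is a \emph{shelling order} if it gives a shelling of $P^*$. The only order on a one-point polytope counts as a shelling order.

\medskip\noindent\textbf{Notation:}
We write $y\to x$ for a directed edge, and call $y$ an \emph{in-neighbour} of $x$. The inclusion-reversing bijection from faces of $P$ to faces of $P^*$ is written $H\mapsto H^\diamond$, and $F(x)=\{x\}^\diamond$ is the facet belonging to a vertex $x$.

The vertex figure of $P$ at $x$ is denoted by $P/x$. Its face lattice consists of the faces of $P$ containing $x$, so we label its vertices by the neighbours of $x$. The polytope $F(x)$ is a combinatorial polar of $P/x$, and the neighbour $y$ corresponds to its facet $F(x)\cap F(y)$. If $H$ is a face containing $x$, then $H/x$ is the face of $P/x$ whose vertices are the neighbours of $x$ in $H$. See \cite[Chapter 2]{Zi} for these facts.

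\section{An example with no simple vertex}

The following orientation, of the kind found by Develin \cite{De}, is covered by Theorem \ref{thm:main} but not by Theorem \ref{thm:old}. It plays no part in the proof. Let $C$ be the $4$-crosspolytope with antipodal pairs $\{1,3\}$, $\{2,4\}$, $\{5,7\}$, $\{6,8\}$, and direct each edge towards its larger end. Every vertex has degree six.

\begin{prop}
$G(C)$ is an $X$-type graph.
\end{prop}
\begin{proof}
The path $1\to2\to\dots\to8$ shows that the source, the sink and the topological sort are unique. The paths $1\to z\to8$ for $z=2,4,5,7$ are internally disjoint. A proper face of positive dimension is a simplex, with a unique source $s$, a unique sink $t$, and the paths $s\to t$ and $s\to z\to t$ for its other vertices $z$. Finally, $F(5)\cap\bigcup_{i<5}F(i)$ is a ring of four squares in the cube $F(5)$. Each square meets the union of the other three in two opposite edges, so no order of the ring begins a shelling of $F(5)$.
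\end{proof}

\section{A local form of the shelling property}

\begin{defn}
A vertex $x$ of $G(P)$ is \emph{good} if its set of in-neighbours is an initial segment, possibly empty, of some shelling order of $P/x$. Otherwise it is \emph{bad}.
\end{defn}

This notion does not refer to a topological sort. The next lemma reads the definition of a shelling in $P$ instead of $P^*$. It is essentially the description of shellings by recursive atom orderings, due to Bj\"orner and Wachs \cite{BW}. The identity $A=A'$ for acyclic USOs, which appears in its proof, is \cite[Lemma 6]{AMM}.

\begin{lem}\label{lem:local}
Let $\dim P\ge1$. A topological sort $<$ of $G(P)$ is a shelling order if and only if every non-empty face has a unique source and every vertex is good.
\end{lem}
\begin{proof}
For a segment both statements hold, so let $\dim P\ge2$. Condition (i) says that the first vertex is good. For any later vertex $x$ put
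\[
A=F(x)\cap\bigcup_{y<x}F(y),\qquad A'=F(x)\cap\bigcup_{y\to x}F(y).
\]
The non-empty faces of $F(x)$ are the $H^\diamond$ with $x\in H\ne P$. Such a face lies in a union of faces only if it lies in one of them. Hence
\begin{align*}
H^\diamond\subseteq A &\iff x\text{ is not the first vertex of }H,\\
H^\diamond\subseteq A' &\iff x\text{ is not a source of }H.
\end{align*}
Taking $H$ to be an edge, we see that the facets of $F(x)$ contained in $A$ correspond to the in-neighbours of $x$, and that their union is $A'$. So (ii) holds at $F(x)$ if and only if $x$ is good and $A=A'\ne\emptyset$.

The equality $A=A'$ says that $x$ is a source of a proper face only when it is the first vertex of that face, and $A'\neq\emptyset$ says the same for the face $P$. The first vertex of a face is always a source. Thus these conditions hold for all later vertices $x$ exactly when every non-empty face has a unique source.
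\end{proof}

It follows that shelling orders pass to faces; compare the restriction of generalized recursive atom orderings to intervals in \cite{HS}.

\begin{lem}\label{lem:face}
A shelling order of $P$ restricts to a shelling order of every non-empty face $H$.
\end{lem}
\begin{proof}
We use induction on $\dim P$, and may assume $\dim H\ge1$. Direct the edges by the given order. By Lemma \ref{lem:local}, every non-empty face of $H$ has a unique source, and the in-neighbours of any vertex $x$ of $H$ begin a shelling order of $P/x$. By induction this order restricts to a shelling order of $H/x$, which begins with the in-neighbours of $x$ in $H$. So every vertex is good in $H$, and Lemma \ref{lem:local} applies to $H$.
\end{proof}

\section{Construction of $X$-type extensions}

We use two operations, each of which adds one vertex. Stacking keeps the dimension and the pyramid raises it by one. The same rule directs the new edges in both.

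\subsection{Adding an apex}

Let $\dim P\ge3$, and let $B$ be either a facet of $P$ or $P$ itself. We form $P_B=\conv(P\cup\{w\})$ as follows; the lists of faces are standard \cite[Sections 4.2 and 5.2]{Gr}.
\begin{itemize}
\item \emph{Stacking.} If $B$ is a facet, $w$ is a point just outside the centroid of $B$, which violates the inequality of $B$ and satisfies all other facet inequalities strictly. The proper faces of $P_B$ are the proper faces of $P$ other than $B$, and the pyramids $\conv(H\cup\{w\})$ over the faces $H\subsetneq B$.
\item \emph{Pyramid.} If $B=P$, then $w$ is a point outside the affine hull of $P$. The faces of $P_B$ are the faces $H$ of $P$ and the pyramids $\conv(H\cup\{w\})$ over them.
\end{itemize}
The face $H$ may be empty. Since $\dim B\ge2$, the skeleton of $P_B$ is in both cases that of $P$ together with an edge from $w$ to each vertex of $B$.

\begin{defn}
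Let $G(P)$ be an acyclic USO and let $t$ be the sink of $B$. The extension $G(P_B)$ of $G(P)$ has the new edges $w\to t$ and $y\to w$, where $y$ runs over the vertices of $B$ other than $t$.
\end{defn}

\begin{lem}\label{lem:apex}
If $G(P)$ is an acyclic USO with the Holt-Klee property, then so is $G(P_B)$, and it has the same source and sink.
\end{lem}
\begin{proof}
In a topological sort of $G(P)$, the last vertex of $B$ is $t$. Inserting $w$ immediately before $t$ gives a topological sort of $G(P_B)$, which is therefore acyclic.

Vertices, edges and faces not containing $w$ need no check. Any other face has the form $H'=\conv(H\cup\{w\})$, where $H$ is a $k$-face of $P$ with $k\ge1$. Either $H\subseteq B$ and $\dim H'=k+1$, or we are stacking, $H=P$ and $\dim H'=k$. Let $s$ be the source of $H$.

\smallskip\noindent\textbf{Case 1:} $t\notin H$.
Then $H\subseteq B$ and every vertex of $H$ points to $w$. So $w$ is the only sink of $H'$ and $s$ is the only source. The vertex $s$ has at least $k$ neighbours $z$ in $H$. The paths $s\to z\to w$ and $s\to w$ are at least $k+1$ internally disjoint paths.

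\smallskip\noindent\textbf{Case 2:} $t\in H$.
The face $H\cap B$ has a vertex $y\neq t$, and $y\to w\to t$. So $w$ is neither a source nor a sink of $H'$. Adding edges cannot turn an old vertex into a source or a sink, and $H'$ has one of each by acyclicity. Hence $H'$ has the same unique source and sink as $H$, and the $k$ paths of $H$ are still available. If $\dim H'=k+1$, then $H\subseteq B$, the sink of $H$ is $t$, and $s\to w\to t$ is one more path.

\smallskip
Case 2 includes $H=P$, which gives the last assertion.
\end{proof}

The paths in Case 1 are the ones used for pyramids in \cite[Theorem 17]{AMM}.

\subsection{Stacking and pyramid operations on $X$-type graphs}

\begin{thm}\label{thm:step}
Let $G(P)$ be an $X$-type graph with $\dim P\ge4$.
\begin{itemize}
\item[(a)] $G(P_B)$ is an $X$-type graph for some facet $B$.
\item[(b)] $G(P_B)$ is an $X$-type graph for $B=P$.
\end{itemize}
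\end{thm}
\begin{proof}
By Lemma \ref{lem:apex}, we need only show that the shelling property fails.

(a) Since $G(P)$ is an acyclic USO without the shelling property, Lemma \ref{lem:local} gives a bad vertex $x$. Let $B$ be any facet not containing $x$. The proper faces containing $x$ are the same in $P_B$ as in $P$, so $x$ has the same vertex figure and the same in-neighbours in both. Thus $x$ is bad in $G(P_B)$, and by Lemma \ref{lem:local} no topological sort of $G(P_B)$ is a shelling order.

(b) Here $P$ is a face of $P_B$. If a topological sort of $G(P_B)$ were a shelling order, then by Lemma \ref{lem:face} its restriction to $P$ would give $G(P)$ the shelling property.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Starting from $G(P_0)$, use Theorem \ref{thm:step}(a) exactly $(n-n_0)-(d-d_0)$ times, and then Theorem \ref{thm:step}(b) exactly $d-d_0$ times. The result is an $X$-type graph on a $d$-polytope with $n$ vertices. Each step is an extension which keeps the source and the sink, and hence so is their composition. \qed

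\section{Concluding remarks}

The range of $n$ in Theorem \ref{thm:main} cannot be enlarged, because each vertex added to $P_0$ raises the dimension by at most one.

The last section of \cite{AMM} raises the problem of removing two restrictions on the truncation operation: dimension four and a simple sink. Theorem \ref{thm:main} removes both from the extension theorem. It does so by replacing truncation with stacking, and it makes no assertion about truncation itself.

\end{document}
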